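# The Interaction Graphs of Finite-time Convergent Symmetric Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetric gossiping, two neighboring nodes at a time replace their values by their average. Exact consensus in finitely many steps from every initial value requires the number of nodes to be a power of two, and it is achieved on hypercubes. It has been conjectured that the interaction graph must contain a spanning hypercube. In this work we determine all graphs on which finite-time convergence is possible. A connected graph with $2^m\ge 8$ nodes admits a finite-time convergent symmetric gossip algorithm if and only if it is not a path, a cycle or a star. In particular, every other tree of that size admits one, and the conjecture fails for every $m\ge3$. For connected graphs of even order at least eight outside the three families, we also characterize the rational initial values that can be averaged exactly. As an application, randomized gossiping reaches the exact average in finite time almost surely on every connected graph with $2^m\ge8$ nodes outside these families. The proofs establish existence and give no useful bound on the number of steps.

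## 1 Introduction

### 1.1 Motivation and Related Work

Pairwise averaging is a basic primitive of distributed computation, and its asymptotic convergence rate has been studied extensively [2, 3]. If the weights may be designed and varied in time, exact averaging in finitely many steps is possible on every connected undirected graph [4, 5], and fast pairwise schemes are known for rings [6]. The standard gossip rule offers no such freedom. Both weights are $1/2$, and only the order of the interactions can be chosen.

Shi, Li, Johansson and Johansson [1] proved that, when all pairs may interact, this rule can converge in finite time exactly when the number of nodes is a power of two. Their algorithm runs on a hypercube, and they showed that with four nodes every such algorithm uses a four-cycle. They left open the role of the interaction graph in general, and the construction of finite-time algorithms in a distributed way.

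Krapivsky and Plakhov [7] studied the randomized process. They conjectured that finite-time consensus on $2^m$ nodes occurs only on graphs containing the $m$-dimensional hypercube. They also stated, without proof, that it is impossible on cycles with at least eight nodes and on graphs with a leaf and at least four nodes.

For individual initial values, the closest result is due to Coviello Gonzalez and Chrobak [8]. On the complete graph with at least four nodes, a zero-sum integer vector with coprime entries can be averaged to zero if and only if it is not constant modulo any odd prime. Their proof averages entries of equal parity, and depends on being able to pair any two nodes.

We show that almost none of this connectivity is needed.

### 1.2 Model

Let $\mathrm G$ be a connected simple graph on $n$ nodes, and let $\delta_i$ be the $i$th unit vector. A *move* on the edge $ij$ is the matrix
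$$M_{ij}=I-\tfrac12(\delta_i-\delta_j)(\delta_i-\delta_j)^T .$$
A symmetric gossip algorithm on $\mathrm G$ is a sequence of edges $e_0,e_1,\dots$, with states $x(k+1)=M_{e_k}x(k)$.

**Definition 1.** The graph $\mathrm G$ *admits finite-time gossiping* if some finite product of moves on its edges equals $\mathbf 1\mathbf 1^T/n$.

### 1.3 Main Results

**Theorem 1.** *A connected graph $\mathrm G$ on $n$ nodes admits finite-time gossiping if and only if one of the following holds:*

(i) *$n\le2$;*

(ii) *$n=4$ and $\mathrm G$ contains a four-cycle;*

(iii) *$n=2^m\ge8$ and $\mathrm G$ is not a path, a cycle or a star.*

The necessity of $n=2^m$ and the cases $n\le4$ follow from [1, Theorem 1 and Proposition 1]. The new content is the classification for $n\ge8$. It shows that $n-1$ edges suffice, against the $\frac n2\log_2n$ edges of the hypercube. Even a path with one extra leaf attached at an interior node works. This disproves the conjecture of [7] and the statement there about leaves, and confirms the statement about cycles.

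The positive part follows from a result on individual initial values.

**Theorem 2.** *Let $n\ge8$ be even, and let $\mathrm G$ be connected and not a path, a cycle or a star. Let $x\in\mathbb Z^n$ have sum zero and coprime entries. Then finitely many moves on $\mathrm G$ take $x$ to $0$ if and only if $x$ is not constant modulo any odd prime.*

Thus each of these graphs can average exactly the same rational vectors as the complete graph.

The proof has two main parts. We first steer a vector exponentially close to a target, while controlling its residues modulo an odd integer. We then remove the remaining error exactly, using sequences of moves on eight nodes that realize small shears with freely prescribed binary digits. A descent modeled on the parity argument of [8] and on the binary Euclidean algorithm supplies the starting point on five nodes.

### 1.4 Application: Randomized Gossiping

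Whenever a finite-time schedule exists, the nodes need not know it.

**Theorem 3.** *Let the edges $e_0,e_1,\dots$ be independent and identically distributed, with every edge of $\mathrm G$ having positive probability. If $\mathrm G$ is listed in Theorem 1, then all initial values reach their exact average by a random time with an exponentially decaying tail. Otherwise, for Lebesgue-almost every initial value, no sequence of edges reaches consensus in finite time.*

### 1.5 Paper Organization

Section 2 treats the exceptional graphs and reduces the remaining cases to trees. Section 3 constructs the shears. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 concludes. Three arithmetic lemmas are proved in the Appendix.

### Notation and Terminology

Let $\mathbb D=\mathbb Z[1/2]$, and let $\mathbb Z_{(5)}$ be the rationals with denominator prime to $5$. An integer vector is *primitive* if its entries are coprime. For a node set $S$, let $\mathbf 1_S$ be its indicator, and let $P_S$ replace the entries on $S$ by their mean. Let $\mathcal V(S)$ be the space of rational zero-sum vectors supported on $S$. For an edge $e$, let $\mathcal V_e(S)$ be its subspace of vectors that are constant on $e$.

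A *word* is a product of moves. Its entries lie in $\mathbb D$, and its transpose is again a word. A word *kills* $x$ if it sends $x$ to $0$. Its *rank* is its rank on the zero-sum vectors. Lists of moves are read from left to right, and matrix products from right to left.

A *walk* from $e$ to $e'$ is a word $M_{e_k}\cdots M_{e_0}$ with $e_0=e$, $e_k=e'$, and consecutive edges sharing a node. It is a *loop* at $e$ if $e'=e$. Each step between distinct edges has the form $(a,a,b)\mapsto(a,\frac{a+b}2,\frac{a+b}2)$. A walk is therefore an isomorphism over $\mathbb D$ from the vectors constant on $e$ to those constant on $e'$.

A number $t$ is *$(\vartheta,h_*)$-small* if
$$t\in2^{-h}\mathbb Z\quad\text{and}\quad|t|\le2^{-\vartheta h}\qquad\text{for some integer }h\ge h_* .$$
A statement holds "for all $\vartheta$-small $t$" if, for some $h_*$, it holds for all $(\vartheta,h_*)$-small $t$.

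## 2 Exceptional Graphs

### 2.1 Stars

Any two edges of a star share a node. Every nonempty word is therefore a walk and has rank $n-2$. This is positive for $n\ge3$.

### 2.2 Paths and Cycles

It suffices to treat the cycle with $n\ge5$, since the path is a subgraph of it. Let $\mathcal U$ be the set of nonconstant vectors with two properties:

- the cyclic sequence of differences has exactly two sign changes, zeros being ignored;
- any three consecutive equal entries equal the maximum or the minimum.

The vector $(1,2,\dots,n)$ lies in $\mathcal U$. We show that every move preserves $\mathcal U$.

Suppose the move averages $a\ne b$, and put $c=(a+b)/2$. The result is not constant, since $(a,b,c,\dots,c)\notin\mathcal U$. The move splits one difference into halves and adds these to the two neighboring differences. This cannot increase the number of sign changes.

Consider three consecutive equal entries after the move. If none was touched, they were extremal and remain so. Otherwise the old vector had consecutive entries $a,b,c$, up to symmetry. Say $b>c>a$. Then $b$ was a strict local maximum, so by the first property all other entries were at most $c$. Hence $c$ is the new maximum. The case $b<c<a$ is the same.

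### 2.3 Reduction to Trees

A *fork* is a tree $B$ on five nodes, labeled so that its edges are $12,13,14,45$.

Let $\mathrm G$ be connected, with $n\ge5$, and not a path, a cycle or a star. It has a node of degree at least three. If some node is at distance two from it, we obtain a fork. Otherwise it is adjacent to all other nodes, and two of those are adjacent, which again gives a fork. Extend the fork to a spanning tree. It thus suffices to prove the positive statements for trees that contain a fork.

## 3 Local Constructions

### 3.1 Congruence Lemma

**Lemma 1.** *Let $T$ be a tree with $N$ nodes that is not a path. Let $e,e'$ be edges and let $M$ be odd.*

(i) *Let $x,y$ be vectors modulo $M$ with equal sums, constant on $e$ and $e'$ respectively. Suppose neither is constant modulo a prime divisor of $M$. Then some walk from $e$ to $e'$ sends $x$ to $y$.*

(ii) *Let $N\ge5$ and $\gcd(M,N(N-1))=1$. Modulo $M$, the loops at $e$ induce a group containing $\mathrm{SL}_{N-2}(\mathbb Z/M)$ on the zero-sum vectors constant on $e$. Consequently, walks act transitively on lists of any fixed length less than $N-2$ of such vectors that are independent modulo each prime divisor of $M$.*

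(iii) *For $N\ge5$, the walks from $e$ to $e'$ are Zariski dense in $\mathrm{Hom}(\mathcal V_e(T),\mathcal V_{e'}(T))$.*

The proof is in Appendix A. By (iii), a walk can be chosen to satisfy any finite number of nonempty Zariski-open conditions. We call such a choice *generic*.

### 3.2 Five Nodes

Let $B$ be a fork. Call a vector over $\mathbb Z_{(5)}$ *soluble* if its restriction to $B$ is constant on some edge, has sum divisible by $5$, and is not constant modulo $5$.

**Lemma 2.** *Every soluble vector is made constant on $B$ by some word on $B$.*

The proof is in Appendix B. We next work in the plane
$$\Pi=\{x\in\mathcal V(B):x_1=x_2,\ x_4=x_5\}.$$
Write $[u,v]$ for the vector $(0,0,u,v,v)$ minus its mean. Use the same coordinates on the mirror plane, in which nodes $2$ and $3$ are exchanged, and mirror the moves when acting there. Direct calculation gives the following maps.

| Word | Moves | Image of $[u,v]$ |
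|---|---|---|
| $\mathsf X$ | 13 | $[-u/2,\ v-u/2]$ |
| $\mathsf Y$ | 14, 12, 45 | $[u-v/4,\ v/2]$ |
| $\mathsf Z$ | 14, 13, 45 | $[-u/2-v/4,\ (v-u)/2]$ |
| $\mathsf W$ | 14, 13, 12, 14, 13, 45 | $[-u/16-5v/32,\ -u/4+3v/8]$ |

The words $\mathsf X,\mathsf Z,\mathsf W$ exchange the two planes. A *plane word* is a product of $\mathsf X,\mathsf Y,\mathsf W$ that returns to $\Pi$. Its determinant on $\Pi$ is a unit of $\mathbb D$. Put $\xi=[1,0]$ and $\eta=[1,2]$.

**Lemma 3.** (i) *For $k\ge5$ and $\sigma\in2^{-k}\mathbb Z$ with $\frac17\le\sigma\le\frac29$, there is a plane word $S_{k,\sigma}$ of length $O(k)$ such that*
$$S_{k,\sigma}\xi=16^{-k}(\xi-\sigma\eta),\qquad S_{k,\sigma}\eta=16^{-k}2^{-k-1}\eta .$$

(ii) *Fix $a\in\Pi\setminus\{0\}$. For every unit vector $b\in\Pi\otimes\mathbb R$ and every $k\ge5$, there is a plane word $U$ of length $O(k)$ such that*
$$Ua=\theta\,(b+O(2^{-k})),\qquad|\theta|\asymp16^{-k},\qquad\|U|_\Pi\|=O(16^{-k}).$$
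*The constants depend only on $a$.*

*Proof.* (i) We have $\mathsf Y\xi=\xi$ and $\mathsf Y\eta=\eta/2$. The word $\mathsf K=\mathsf{XYW}$ satisfies $\mathsf K\xi=(\xi-\eta)/16$ and $\mathsf K\eta=\eta/4$. Hence $\mathsf Y^3\mathsf K$ and $\mathsf Y^2\mathsf{KY}$ send $\xi-\sigma\eta$ to $(\xi-\sigma'\eta)/16$, with $\sigma'=\sigma/2+1/8$ and $\sigma'=\sigma/2+1/4$ respectively. Apply $k$ such factors and then $\mathsf Y$. Binary expansion gives every $\sigma=j2^{-k-3}$ with $2^k-1\le j\le2^{k+1}-2$.

(ii) The directions $\xi-\sigma\eta$ with $\frac17<\sigma<\frac29$ form an open arc $\mathcal I$ of the projective line, containing $[2,-1]$. The word $\mathsf X$ sends this direction to that of $\eta$, the repelling fixed point of $\mathsf Y$. So the arcs $\mathsf Y^j\mathsf X\mathcal I$ cover all directions except $\xi$. The arcs $\mathsf{XY}^j\mathsf X\mathcal I$ then cover all except $[1,1]$, and their images under $\mathsf Y$ cover all except $[3,2]$.

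By compactness, finitely many plane words carry $\mathcal I$ over all directions. Compose one of them with a suitable $S_{k,\sigma}$. If $a$ is parallel to $\eta$, first apply $\mathsf X^2$. $\square$

We also need a word of rank one. The moves
$$14,\ 13,\ 12,\ 13,\ 12,\ 14,\ 13,\ 45$$
send $[u,v]$ to $\frac{6u-13v}{128}[1,-4]$ in the mirror plane. Precede them by $12,45$, and follow them by $\mathsf Y$ and then $\mathsf Z$. The resulting word $F_0$ maps $\mathcal V(B)$ onto the line spanned by $\xi-2\eta$.

**Lemma 4.** *For soluble $a,b$ there are $y,\ell\in\mathcal V(B)$ with $\ell\cdot a=y\cdot b=0$ such that $P_B+\varepsilon y\ell^T$ is a word on $B$ for all $\frac9{10}$-small $\varepsilon\in1+5\mathbb D$.*

*Proof.* By Lemma 2, choose words $U_a,U_b$ making $a,b$ constant on $B$, and a word $Q$ killing $[2,-1]$. Since $\eta=5\xi-2[2,-1]$, we have $Q\eta=5Q\xi$. Put $y=U_b^TQ\xi$, and define $\ell$ by $F_0U_ax=(\ell\cdot x)(\xi-2\eta)$ on $\mathcal V(B)$. Both orthogonality relations hold, and
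$$U_b^TQS_{k,\sigma}F_0U_a=P_B+16^{-k}\bigl(1-5(\sigma+2^{-k})\bigr)y\ell^T .$$

Let $\varepsilon\in(1+5\mathbb D)\cap2^{-h}\mathbb Z$, with $|\varepsilon|\le2^{-0.9h}$ and $h\ge100$. Set $k=\lceil h/5\rceil$. Then $(1-16^k\varepsilon)/5$ lies in $2^{-k}\mathbb Z$ and is within $1/100$ of $1/5$. So an admissible $\sigma$ gives the coefficient $\varepsilon$. $\square$

### 3.3 Seven Nodes

Lemma 4 controls only the last tenth of the binary digits of a parameter. We extend this to any proportion less than one by making several such parameters add without interacting.

Let $H$ be a tree consisting of $B$ and two more nodes $6,7$. A *frame word* is a word on $H$ that acts on $\mathcal V(H)$ as $\Lambda\Gamma^T$, where each of $\Lambda,\Gamma$ has two columns. These columns must lie in $\mathcal V_{12}(H)$, have entries in $\mathbb Z_{(5)}$, and be independent modulo $5$.

Frame words exist. The image $F_0\mathcal V(H)$ has dimension three. Its $\mathbb Z_{(5)}$-points have a basis $v_1,v_2,v_3$ in which $v_1,v_2$ are constant on $B$, and hence fixed by $F_0$. By Lemma 1(ii), a loop $G$ at $12$ sends this basis to
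$$\delta_6-\delta_3,\quad\delta_7-\delta_3,\quad\delta_3-\delta_4\pmod5 .$$
The image of $GF_0$ then contains a vector congruent to $\delta_3-\delta_4$ that vanishes at $6$ and $7$. A word $U$ on $B$ kills it. Since $U$ leaves coordinates $6$ and $7$ unchanged, $UGF_0$ has rank two both over $\mathbb Q$ and modulo $5$. Following it by a walk to $12$ gives a frame word.

**Lemma 5.** *Fix a frame word $\Lambda\Gamma^T$, a line in $\mathbb Q^2$, and $\vartheta>0$. There are a vector $s$ spanning the line, a nonzero $\varphi\perp s$, a matrix $C\in\mathrm{GL}_2(\mathbb Q)$ and an integer $M_0\ge1$ such that*
$$\Lambda C(I+ts\varphi^T)\Gamma^T$$
*is the action on $\mathcal V(H)$ of a word, for all $\vartheta$-small $t\in M_0\mathbb D$.*

*Proof.* We proceed in three steps.

*Step 1: one round.* Let $(x,s)$ be a basis of $\mathbb Z_{(5)}^2$. By Lemma 1(ii), choose loops $G,G'$ at $12$ such that, modulo $125$,
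$$G\Lambda x\equiv\bar x,\qquad G\Lambda s\equiv\bar s,\qquad G'\Gamma\equiv(\bar f\ \ \bar g),$$
where
$$\bar x=2(\delta_3-\delta_6),\qquad\bar s=\delta_3-\delta_4+\delta_6-\delta_7,$$
$$\bar f=\delta_3-\delta_4+5\delta_6+5\delta_7-2\cdot\mathbf 1_B,\qquad\bar g=\delta_6-\delta_3 .$$
These vectors satisfy
$$\bar f\cdot P_B\bar s=0,\quad\bar g\cdot P_B\bar s=1,\quad\bar f\cdot P_B\bar x=-14,\quad\bar g\cdot P_B\bar x=-\tfrac{12}5. \tag{1}$$
Thus $s'=(G'\Gamma)^TP_BG\Lambda s\equiv(0,1)^T\pmod{25}$. Put $x'=(1,0)^T$ and $\varphi'=(1,-s_1'/s_2')^T$. Then $(x',s')$ is again a basis, and $\varphi'\perp s'$.

The vectors $a=G\Lambda s$ and $b=G'\Gamma\varphi'$ are soluble. Take $y,\ell$ from Lemma 4, and set
$$C(\varepsilon)=(G'\Gamma)^T(P_B+\varepsilon y\ell^T)G\Lambda .$$
The relations $\ell\cdot a=y\cdot b=0$ give
$$C(\varepsilon)s=s',\qquad C(\varepsilon)x=\alpha x'+(\beta+\kappa\varepsilon)s', \tag{2}$$
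with $\alpha,\beta,\kappa$ independent of $\varepsilon$. By (1), $\alpha\equiv1$ and $5\beta\equiv-12\pmod5$. For admissible $\varepsilon$, the matrix $C(\varepsilon)$ comes from a word and has entries in $\mathbb Z_{(5)}$. Since $\varepsilon\equiv1\pmod5$, this forces $5\kappa\equiv2\pmod5$.

*Step 2: several rounds.* Choose a multiple $J$ of $5$ with $1.1^{J-1}\vartheta\ge1$. Start with $s$ on the given line, and perform $J$ rounds, each using the basis produced by the previous one. Inserting the words of these rounds between copies of the frame word gives $\Lambda C_J(\varepsilon_J)\cdots C_1(\varepsilon_1)\Gamma^T$. By (2),
$$C_J(\varepsilon_J)\cdots C_1(\varepsilon_1)=C(I+ts\varphi^T),\qquad t=\sum_{i=1}^Jc_i\varepsilon_i .$$
Here $C$ is invertible, $\varphi\cdot x=1$, $\varphi\cdot s=0$, and $c_i=\kappa_i\prod_{j<i}\alpha_j$.

We have $5c_i\equiv2\pmod5$ for all $i$, so $\sum c_i\in\mathbb Z_{(5)}$. Checking at each odd prime shows that $\sum c_i\in\sum5c_i\mathbb D$. Hence there are $\varepsilon_i^0\in1+5\mathbb D$ with $\sum c_i\varepsilon_i^0=0$. Choose $M_0$ with $M_0/c_i\in5\mathbb Z$ for all $i$.

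*Step 3: choosing the digits.* Let $t\in M_0\mathbb D\cap2^{-h}\mathbb Z$, with $|t|\le2^{-\vartheta h}$ and $h$ large. Put $h_i=\lfloor1.1^i\vartheta h\rfloor$ and $t_0=t$. For $1\le i<J$, take the point
$$\varepsilon_i\in\varepsilon_i^0+(M_0/c_i)2^{-h_i}\mathbb Z$$
nearest to $t_{i-1}/c_i$, and put $t_i=t_{i-1}-c_i\varepsilon_i$. Then $t_i=O(2^{-h_i})$, $\varepsilon_i\in2^{-h_i}\mathbb Z$, and $\varepsilon_i=O(2^{-h_{i-1}})$. Since $1/1.1>0.9$, each $\varepsilon_i$ is admissible in Lemma 4.

Finally, $\varepsilon_J=t_{J-1}/c_J$ lies in $\varepsilon_J^0+5\mathbb D$. Its size is $O(2^{-h_{J-1}})$, and its denominator is $O(2^{h_{J-1}})$ because $h_{J-1}\ge h$. So it is admissible too. $\square$

### 3.4 Eight Nodes

One more node gives a shear with two independent parameters. Write $\pi_E$ for the orthogonal projection onto $E$.

**Lemma 6.** *Let $T$ be a tree with $n\ge8$ nodes containing the fork $B$, and let $\vartheta>0$. There exist a subspace $E\subset\mathcal V_{12}(T)$ of dimension $n-5$, a map $A\in\mathrm{GL}(E)$, a nonzero $a\in E$, independent $f,f'\in E$ orthogonal to $a$, and an integer $M_0\ge1$ with the following property. If*
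$$\tau(t,t')=I+a(tf+t'f')^T, \tag{3}$$
*then $A\,\tau(t,t')\,\pi_E$ is the action on $\mathcal V(T)$ of a word, for all $\vartheta$-small $t,t'\in M_0\mathbb D$. The same statement, with other data, holds with $\tau^T$ in place of $\tau$.*

*Proof.* Choose a seven-node subtree $H\supset B$, and a node $8\notin H$ adjacent to some $w\in H$. Write $\mathcal V(T)=\mathcal V(H)\oplus V_0$, where $V_0$ consists of the vectors constant on $H$. Follow a frame word by a generic loop, so that coordinate $w$ is not identically zero on $\operatorname{Im}\Lambda$, and $\delta_w-\mathbf 1_H/7\notin\operatorname{Im}\Lambda$.

Apply Lemma 5 to $\Gamma\Lambda^T$ and transpose. This gives words $\Phi_1(t)$ acting on $\mathcal V(H)$ as $\Lambda(I+ts\varphi^T)C_1\Gamma^T$, where we may prescribe the line of $s$. Choose it so that $a_1=\Lambda s$ vanishes at $w$. Thus
$$\Phi_1(t)=A_1+ta_1f^T,\qquad f=\Gamma C_1^T\varphi .$$
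Apply Lemma 5 to $\Gamma\Lambda^T$ again, with the line of $\Lambda^Ta_1$. This gives words
$$\Phi_2(t')=A_2(I+t'a_1b^T),$$
where $b\in\operatorname{Im}\Lambda$ is nonzero and orthogonal to $a_1$. In particular $b_w\ne0$. Both $A_1$ and $A_2$ fix $V_0$.

Since $M_{w8}a_1=a_1$ and $b\cdot a_1=0$, the term in $tt'$ vanishes:
$$\Phi_2(t')M_{w8}\Phi_1(t)=A_2M_{w8}A_1+A_2a_1(tf+t'f')^T,\qquad f'=A_1^TM_{w8}b .$$
The vectors $f,f'$ are independent, because $f\ne0$, $f_8=0$ and $f'_8=b_w/2$.

Let $E=\operatorname{Im}\Gamma\oplus V_0$ and $E'=\operatorname{Im}\Lambda\oplus V_0$. As $\delta_w-\delta_8\notin E'$, the compression of $M_{w8}$ to $E'$ is invertible. So $A=A_2M_{w8}A_1$ is invertible on $E$ and zero on $E^\perp$. Choose $a\in\operatorname{Im}\Gamma$ with $A_1a=a_1$. Then $Aa=A_2a_1$, $f\cdot a=\varphi\cdot s=0$, and $f'\cdot a=b\cdot a_1=0$. This proves the first assertion.

For the second, transpose the word and move $A^T$ to the left. This replaces $a,f,f'$ by $Aa,A^{-T}f,A^{-T}f'$. $\square$

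## 4 Existence

Throughout this section, $T$ is a tree that contains a fork and has an even number $n\ge8$ of nodes. A primitive zero-sum vector is *regular* if it is constant on some edge and is not constant modulo any odd prime. The last condition is automatic for primes not dividing $n$.

### 4.1 Approximation Lemma

**Lemma 7.** *There are a fork $B\subset T$, a three-dimensional space $\Pi^+$ with $\Pi\subset\Pi^+\subset\mathcal V_{12}(T)$, and an integer $C_T\ge1$ with the following property. Let $x$ be regular, let $v\in\Pi^+$ be primitive and not orthogonal to $\Pi$, and let $M$ be odd. Then there are words $W_k$ of length at most $C_Tk+O(1)$, mapping $\mathcal V(T)$ into $\mathcal V_{12}(T)$, such that the line spanned by $W_kx$*

- *makes an angle $O(2^{-k})$ with the line of $v$;*
- *meets $v+M\mathbb D^n$.*

*The implied constants may depend on $x,v,M$.*

*Proof.* We proceed in four steps.

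*Step 1: concentration by block averages.* For the moment, allow $P_S$ for every connected node set $S$. Let $S$ be a subtree of even order at least six that is not a path. Suppose the current vector lies in $\mathcal V(S)$ and is nonzero at a leaf $i$ of $S$. Let $j$ be another leaf.

Average $S-i$. Then average a connected half of $S$ that contains $i$ and not $j$. The result is proportional to a vector with entries $\pm1$, with opposite signs at $i$ and $j$. Averaging $S-i-j$ leaves a nonzero multiple of $\delta_i-\delta_j$. Repeating this, we can obtain such a vector for any two leaves of $S$.

Start with $S=T$ and a leaf $i_0$. Call two leaves *twins* if they have a common neighbor. Suppose $S$ has no twins. If it has at least four leaves, delete the last two nodes of a longest path. If it has three leaves and a leg of length at least three, delete the last two nodes of that leg. In both cases the remainder is a tree, is neither a path nor a star, and retains two leaves of $S$. We can therefore continue inside it.

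The process stops in one of two situations.

- The tree $S$ has twins. Label them $2,3$ in a fork. From $\delta_2-\delta_3$, averaging $\{1,2\}$ gives a nonzero vector of $\Pi$.
- The tree $S$ has three legs of lengths $1,2,2$. Label it as a fork with a node $6$ attached to $2$. From a vector nonzero at $3$, average $S-3$, $\{1,2,3\}$, $\{2,6\}$ and $\{1,2\}$. The result is a nonzero multiple of $(\frac12,\frac12,1,-1,-1)\in\Pi$.

This defines $B$. The product of these block averages sends each $x\in\mathcal V(T)$ to $x_{i_0}v_0$, for a fixed nonzero $v_0\in\Pi$. Exchanging the labels of the twins if necessary, we may assume that a node $6\notin B$ is adjacent to some $w\in B\setminus\{3\}$.

*Step 2: replacing blocks by walks.* A loop through all edges of a block $S$ has norm less than one on $\mathcal V(S)$. Indeed, it is a product of orthogonal projections with no common nonzero fixed vector there. Its powers therefore converge geometrically to $P_S$. Consecutive blocks above share a node, and moves inside $S$ are absorbed by $P_S$. So there are walks $R_k$ of length $O(k)$, from a fixed edge $e_0$ to $12$, with
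$$R_kx=x_{i_0}v_0+O(2^{-25k}\|x\|). \tag{4}$$

*Step 3: aiming at $v$.* Put $d=\delta_6-\mathbf 1_B/5$, $\Pi^+=\Pi\oplus\mathbb Qd$, and $L=M_{12}M_{45}M_{w6}$. On $\Pi^+$, the word $L$ is the compression of $M_{w6}$. It is invertible there, because $w\ne3$ implies $\delta_w-\delta_6\notin\Pi^+$.

Choose a basis $v_1,v_2$ of $\Pi$ with $(v_1)_w=0$. Then $Lv_1=v_1$, and $Lv_2\in\beta d+\Pi$ with $\beta\ne0$. Write $v=v_\Pi+\alpha d$, where $v_\Pi\ne0$. Lemma 3(ii) gives a plane word $U_2$ with
$$U_2v_1=\theta(v_\Pi+O(2^{-k})),\qquad|\theta|\asymp16^{-k}.$$
Plane words fix $d$. With $\rho=\theta\alpha/\beta$ we therefore get
$$U_2L(v_1+\rho v_2)=\theta(v+O(2^{-k})).$$
Apply Lemma 3(ii) with $5k$ in place of $k$. It gives a plane word $U_1$ sending $v_0$ to $\theta'(v_1+\rho v_2+O(2^{-5k}))$, with $|\theta'|\asymp2^{-20k}$.

Set $W_k=U_2LU_1M_{45}R_kG_k$, where $G_k$ is a walk ending at $e_0$. Words do not increase the Euclidean norm. So by (4), the angle condition holds if $G_k$ belongs to a fixed finite list and $(G_kx)_{i_0}\ne0$.

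*Step 4: the residues.* Up to a unit of $\mathbb D$, the determinant of $U_2LU_1$ on $\Pi^+\cap\mathbb D^n$ is an odd integer $\Delta$ independent of $k$. Hence there is a primitive $u_k\in\Pi^+$ with $U_2LU_1u_k=\kappa_kv$, where $\kappa_k$ divides $\Delta$ in $\mathbb D$.

The vector $u_k$ has a zero entry, so it is not constant modulo any odd prime. By Lemma 1(i), choose $G_k$ with $R_kG_kx\equiv u_k\pmod{M\Delta}$. Prescribing $G_kx$ modulo one further fixed prime also ensures $(G_kx)_{i_0}\ne0$. Only finitely many residue classes occur, so a finite list of walks suffices. Now $W_kx/\kappa_k\in v+M\mathbb D^n$. $\square$

### 4.2 Correction Lemma

Let $E\subset\mathbb Q^n$ have dimension $r\ge3$, put $E_{\mathbb Z}=E\cap\mathbb Z^n$, and let $\tau$ be as in (3). For $g_1,\dots,g_J\in\mathrm{GL}(E)$, where $J=2r-2$, define
$$\Theta=\tau(t,t')\prod_{j=1}^{J}g_j\,\tau(t_j,0)\,g_j^{-1}, \tag{5}$$
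with the factors ordered from left to right.

**Lemma 8.** *Let $\lambda\in E$ satisfy $\lambda\cdot a\ne0$. One can choose $g_1,\dots,g_J$ successively, each arbitrarily in a nonempty Zariski-open set, so that the following holds.*

*Let $Z\subset\lambda^\perp$ be a subspace on which $z\mapsto(f\cdot z,f'\cdot z)$ is injective. Let $0<\gamma\le1$, $M_0$ and $h_*$ be given. Then there is an odd $M$ such that, for all large $h$ and all primitive $x\in E_{\mathbb Z}$ with*
$$\|x\|\le2^h,\qquad\operatorname{dist}(x,Z)\le2^{-\gamma h}\|x\|,\qquad x\in Z+ME_{\mathbb Z}, \tag{6}$$
*the equation $\lambda\cdot\Theta x=0$ has a solution in which all parameters are $(\gamma/8^r,h_*)$-small elements of $M_0\mathbb D$.*

The proof is in Appendix C.

The products (5) are realized by words. Place loops $G_1,\dots,G_J$ at $12$ between $J+1$ words from Lemma 6, and let a further loop $G'$ act first. On $\mathcal V_{12}(T)$, the resulting word acts as
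$$A\,\Theta\,\iota,\qquad g_j=(\pi_EG_1A)\cdots(\pi_EG_jA),\qquad\iota=g_J\pi_EG' . \tag{7}$$
By Lemma 1(iii), we can choose the $g_j$ successively generic, and then choose $\iota:\mathcal V_{12}(T)\to E$ generic.

From now on we use the fork of Lemma 7, and apply Lemma 6 with
$$r=n-5,\qquad\gamma=1/(6C_T),\qquad\vartheta=\gamma/8^r .$$
These numbers depend only on $T$. The shear data, the generic loops, the moduli and finally $k$ are chosen afterwards, in that order.

### 4.3 Two Exact Equations

**Proposition 1.** *For every regular $x$ and every $\ell\in\mathcal V(T)$, some word $W$ satisfies $\ell\cdot Wx=0$.*

*Proof.* If $\ell\perp\mathcal V_{12}(T)$, take $W=M_{12}$. Otherwise choose a loop $G_0$ with $\ell\cdot G_0Aa\ne0$. Define $\lambda\in E$ by $\lambda\cdot z=\ell\cdot G_0Az$, and choose the $g_j$ as in Lemma 8.

The hyperplane $\lambda^\perp$ is not contained in $f^\perp\cap f'^\perp$. So for generic $\iota$ there is a primitive $v\in\Pi$ with $\lambda\cdot\iota v=0$ and $(f\cdot\iota v,f'\cdot\iota v)\ne(0,0)$. Put $Z=\mathbb Q\,\iota v$, and take $M$ from Lemma 8.

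Apply Lemma 7 with a sufficiently high power of $M$. The primitive vector on the line of $\iota W_kx$ then lies in $Z+ME_{\mathbb Z}$. Its angle with $Z$ is $O(2^{-k})$. Its norm is $O(2^{C_Tk})$, since each move at most doubles denominators. Thus (6) holds with $h=3C_Tk$ for large $k$. Lemma 8 and (7) give a word with $\ell\cdot G_0A\Theta\iota W_kx=0$. $\square$

**Proposition 2.** *If $n=8$ and $T$ has a word of rank two, then it has a word of rank at most one.*

*Proof.* Let $F$ have rank two. Here $r=3$. Use the transposed version of Lemma 6, and write the word (7) as $A\Theta'\iota$. Since $\tau(t,t')^{-1}=\tau(-t,-t')$, the map $\Theta=(\Theta')^{-T}$ has the form (5), with conjugating matrices $g_j^{-T}$. This map describes the action of $\Theta'$ on normals of planes in $E$.

Choose a generic walk $G_0$ from $12$ to the first edge of $F$. The kernel of $FG_0A$ on $E$ is then a line $\mathbb Q\lambda$ with $\lambda\cdot a\ne0$. Put $Z=\lambda^\perp$. The pair $(f,f')$ is injective on $Z$, because its kernel in $E$ is $\mathbb Qa$. Choose the conjugating matrices and $M$ as in Lemma 8. For generic $\iota$, there is a primitive $v\in\Pi^+$, not orthogonal to $\Pi$, such that $\iota v$ spans $\mathbb Q\lambda$.

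A primitive $x\in\operatorname{Im}F$ is regular. Apply Lemma 7 to $x$, $v$ and a high power of $M$. If $\iota W_k(\operatorname{Im}F)$ has dimension less than two, we are done by setting all parameters to zero.

Otherwise let $\omega\in E_{\mathbb Z}$ be a primitive normal of this plane. Its norm is $O(2^{2C_Tk})$. It is orthogonal to $\iota W_kx$, so its angle with $Z$ is $O(2^{-k})$, and $\omega\in Z+ME_{\mathbb Z}$. Lemma 8, with $h=3C_Tk$, gives $\lambda\cdot\Theta\omega=0$. Hence the plane $\Theta'\iota W_k(\operatorname{Im}F)$ contains $\lambda$, and $FG_0A\Theta'\iota W_kF$ has rank at most one. $\square$

### 4.4 Proof of Theorem 2

Suppose $x\equiv c\mathbf 1$ modulo an odd prime. Then $c\not\equiv0$, and every move preserves this congruence. This proves necessity.

For sufficiency, we may assume by Section 2.3 that the graph is a tree $T$ containing a fork. We use induction on the even number $n\ge8$, and proceed in three steps.

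*Step 1: a word of rank at most one suffices.* For an odd prime $p\mid n$, the vector $M_{ij}x$ is constant modulo $p$ only if $x\equiv c\mathbf 1+\kappa(\delta_i-\delta_j)$ with $\kappa\not\equiv0$. This holds for at most one edge. There are fewer than $n-1$ such primes. So some move takes $x$ to zero or to a multiple of a regular vector.

If a word acts on $\mathcal V(T)$ as $y\ell^T$, then Proposition 1 followed by this word kills every regular vector. It remains to show that a word $F$ of minimum rank has rank at most one.

We shall use the fact that $\delta_i-\delta_j$ can be killed when $i,j$ are adjacent or are twins. For twins this follows from Lemma 2, since they lie in a fork.

*Step 2: the case $n=8$.* There is a fork $B$ with two outside nodes $i,j$ that are adjacent or are twins. To see this, suppose a given fork fails. Its three outside nodes are then leaves, attached to three distinct nodes of the fork. Write $w'$ for the leaf attached to $w$. Up to exchanging $2$ and $3$, one of the following applies.

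| Attachment nodes include | New fork | Outside edge |
|---|---|---|
| $1,2$ | $\{1,1',3,4,5\}$ | $22'$ |
| $2,4$ | $\{4,4',5,1,3\}$ | $22'$ |
| $2,3,5$ | $\{1,3,4,2,2'\}$ | $55'$ |
| $1,4,5$ | $\{1,2,3,4,4'\}$ | $55'$ |

Label the chosen fork as usual, and let $l$ be the third outside node. Suppose $F$ has rank at least three. By Lemma 1(ii), after following $F$ by a walk to $12$, its image contains vectors congruent modulo $5$ to
$$\delta_3-\delta_4,\qquad\delta_i-\delta_3,\qquad\delta_l-\delta_3 .$$
It therefore contains a vector $y\equiv\delta_3-\delta_4$ with $y_i+y_j=y_l=0$. Lemma 2 kills the restriction of $y$ to $B$. What remains is a multiple of $\delta_i-\delta_j$, which can also be killed. This lowers the rank, a contradiction. Rank two is excluded by Proposition 2.

*Step 3: the case $n\ge10$.* Fix a fork $B$. There are nodes $i,j\notin B$ such that $T'=T-i-j$ is a tree and $\delta_i-\delta_j$ can be killed.

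- If a component of $T-B$ has at least two nodes, let $i$ be its node farthest from $B$. Let $j$ be a twin of $i$ if there is one, and the neighbor of $i$ otherwise.
- If all components are single nodes, take any two of them. Deleting two others leaves a subtree in which the induction hypothesis kills $\delta_i-\delta_j$.

Suppose $F$ has rank at least two. Let $M$ be the odd part of $n-2$, multiplied by a prime not dividing $n(n-1)$. Then $\gcd(M,n(n-1))=1$. By Lemma 1(ii), after a walk to $12$, the image of $F$ contains vectors congruent modulo $M$ to $\delta_3-\delta_4$ and $\delta_i-\delta_3$. So it contains a vector $y\equiv\delta_3-\delta_4$ with $y_i+y_j=0$.

The restriction of $y$ to $T'$ has sum zero, and its primitive multiple is not constant modulo any odd prime. By induction, a word on $T'$ kills this restriction. We then kill the remaining multiple of $\delta_i-\delta_j$. This again lowers the rank, a contradiction. $\square$

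### 4.5 Proof of Theorem 1

By [1] and Section 2, only sufficiency in (iii) remains. Let $F$ be a word of minimum rank. If its rank is positive, take a primitive zero-sum vector in its image. Since $n$ has no odd prime divisor, this vector is not constant modulo any odd prime. Theorem 2 kills it and lowers the rank.

So $F$ vanishes on the zero-sum vectors. It fixes $\mathbf 1$, and hence equals $\mathbf 1\mathbf 1^T/n$. $\square$

## 5 Application: Randomized Gossiping

We prove Theorem 3, using the block argument of [7] and the all-or-nothing argument of [1].

Suppose a word of length $L$ equals $\mathbf 1\mathbf 1^T/n$. Each successive block of $L$ random edges spells this word with some probability $q>0$, independently of the other blocks. Once it occurs, every initial value has reached its average. The probability that this has not happened by time $k$ is at most $(1-q)^{\lfloor k/L\rfloor}$.

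If no such word exists, each word brings only a proper linear subspace of initial values to consensus. There are countably many words, so the union of these subspaces has measure zero. $\square$

## 6 Conclusions

We determined the connected graphs that admit finite-time convergent symmetric gossiping. With $2^m\ge8$ nodes, only paths, cycles and stars fail. On every other connected graph of that order, ordinary randomized gossiping is already a distributed algorithm with almost sure finite-time convergence.

The schedules produced by our proof are very long. We do not know whether a number of moves polynomial in $n$ always suffices, and Theorem 2 leaves odd $n$ open.

## Appendix

### A. Proof of Lemma 1

Modulo $M$, every loop has finite order. So the loops form a group, and every walk can be undone by a walk. We may therefore choose the base edge freely.

**(i)** First let $T$ be a star with three leaves. Suppose the center agrees with the first leaf, and let $u,v$ be the other two leaf values minus that value. The loops visiting the leaves in the orders $(1,2,1)$, $(1,3,1)$ and $(1,2,3,1)$ act as
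$$g_1(u,v)=\left(\tfrac u4,\ v-\tfrac u4\right),\quad g_2(u,v)=\left(u-\tfrac v4,\ \tfrac v4\right),\quad g_3(u,v)=\left(\tfrac{3u}8-\tfrac v4,\ \tfrac u8+\tfrac v4\right).$$
Then $g_2^{-1}g_3(u,v)=(u/2,\ u/2+v)$, and
$$g_1^{-1}(g_2^{-1}g_3)^2(u,v)=(u,\ u+v). \tag{8}$$
By symmetry, the group contains $\mathrm{SL}_2(\mathbb Z/M)$. This is transitive on pairs that are nonzero modulo every prime divisor of $M$. The sum and $(u,v)$ determine the vector, so (i) holds for this star.

For a larger tree, remove a leaf $z$ so that $T'=T-z$ is not a path. Let $w$ be the neighbor of $z$, take the base edge $e$ in $T'$ at $w$, and choose two nodes $i,j\in T'$ outside $e$. Consider the loop that applies $wz$ and then $e$. It replaces $x_z$ by $(x_z+x_w)/2$, adds $(x_z-x_w)/4$ to $x_w$, and fixes $x_i,x_j$.

First apply the induction hypothesis at those prime divisors of $M$ for which $x|_{T'}$ is nonconstant, to arrange $x_i-x_j\equiv1$ there. Then apply the loop just described. At the other primes we had $x_z\not\equiv x_w$. So $x|_{T'}$ is now nonconstant at every prime divisor of $M$.

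By induction, we can next arrange $x_w\equiv-x_z$ and $x_i-x_j\equiv1$, using $x_i+x_j$ to match the sum. The same loop now makes $x_z\equiv0$ and keeps $x|_{T'}$ nonconstant at each prime. Any two vectors of this form with equal sums are equivalent, again by induction.

**(ii)** Use $z,T',e$ as above. The zero-sum vectors constant on $e$ form a free module of rank $N-2$, on which the dot product is nondegenerate. Call a vector *unimodular* if it is nonzero modulo each prime divisor of $M$. By (i), the loop group is transitive on unimodular vectors.

By (8), the group contains a transvection $I+sf^T$ with $s,f$ unimodular and $f\cdot s=0$. After conjugation, $s=\delta_z-\mathbf 1/N$. Then $f$ is supported on $T'$, and it is nonconstant there at each prime because $N-1$ is invertible.

Loops in $T'$ fix $s$ and are closed under transposition. By (i) for $T'$, conjugating by them replaces $f$ by any unimodular vector orthogonal to $s$. Taking products gives all transvections with this $s$, and transitivity gives them for every unimodular $s$. These generate $\mathrm{SL}_{N-2}(\mathbb Z/M)$.

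**(iii)** Suppose an integer polynomial vanishes on all loops. By (ii), its value at each element of $\mathrm{SL}_{N-2}(\mathbb Z)$ is divisible by every large prime, and so is zero. The Zariski closure of the loops therefore contains $\mathrm{SL}_{N-2}$. A loop to an adjacent edge and back has determinant $1/4$. Its powers give infinitely many cosets, so the closure contains $\mathrm{GL}_{N-2}$. $\square$

### B. Proof of Lemma 2

We work on $B$, up to nonzero scaling, addition of constants, and exchange of nodes $2$ and $3$. Subtract the mean. By Lemma 1(i), make the vector congruent to $(1,1,0,-1,-1)$ modulo $5$, by a walk ending at $12$. Then apply the move $45$. It now suffices to kill every $[u,v]$ with coprime integers $u,v$ and $5\mid u+2v$. If $u,v$ are both odd, $\mathsf Y$ replaces them by $4u-v$ and $2v$. So we may assume that they have opposite parity.

*The descent.* In $(0,0,u,v,v)$, node $1$ agrees with one neighbor. Its other two neighbors differ from it by coprime integers $a,b$, with $a$ even and $b$ odd. While $a\ne0$, average node $1$ with the neighbor at difference $a$. The new differences are $-a/2$ and $b-a/2$, again coprime and of opposite parity. All entries remain integers and the sum of squares decreases, so the process stops.

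After translation and a change of sign, the final state is one of
$$\text{type I: }(0,0,1,0,D),\qquad\text{type II: }(0,0,0,1,D).$$
Conservation of the sum gives $D\equiv-1\pmod5$ and
$$|D|\le\frac{|3v-u|+1}4 .$$
If $u,v$ were both odd and $\mathsf Y$ was applied first, the bound is $(|7v-4u|+1)/4$.

At least one move is made, because $5\mid u+2v$. In type II, the last move is on $12$, up to symmetry. Just before it, node $1$ agreed with node $4$, since otherwise the move would be trivial. The preceding state is therefore $(1,-1,0,1,D)$.

*The induction.* We use induction on $|D|$.

- In type I, the move $45$ gives a multiple of $[2,D]$.
- In type II with $D$ even, stop at the preceding state and apply $13,45$. This gives a multiple of $[-3,D]$.
- In type II with $D$ odd, stop at the preceding state and apply $45,14,45,12$. This gives a multiple of $[1-D,2D+6]$.

Common factors of these pairs are prime to $5$, so we can run the descent again. It produces a value $D'$ bounded as follows. The last column lists all $D\equiv-1\pmod5$ for which the bound is not smaller than $|D|$.

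| Type | Condition on $D$ | Pair | Bound on $\lvert D'\rvert$ | Exceptions |
|---|---|---|---|---|
| I | odd | $[2,D]$ | $(\lvert3D-2\rvert+1)/4$ | $-1$ |
| I | $0\bmod4$ | $[1,D/2]$ | $(\lvert3D-2\rvert+2)/8$ | none |
| I | $2\bmod4$ | $[1,D/2]$ | $(\lvert7D-8\rvert+2)/8$ | $-6$ |
| II | even | $[-3,D]$ | $(\lvert3D+3\rvert+1)/4$ | $4$ |
| II | $3\bmod4$ | $[\frac{1-D}2,D+3]$ | $(\lvert7D+17\rvert+2)/8$ | $-1,\ 19$ |
| II | $5\bmod8$ | $[\frac{1-D}4,\frac{D+3}2]$ | $(\lvert7D+17\rvert+4)/16$ | none |
| II | $1\bmod8$ | $[\frac{1-D}8,\frac{D+3}4]$ | $(9\lvert D\rvert+23)/16$ | none |

The five exceptions are handled directly.

1. *Type II, $D=-1$.* The move $45$ kills $(0,0,0,1,-1)$.
2. *Type I, $D=-1$.* We have $\mathsf Y^3\mathsf X\mathsf Y^2[2,-1]\propto[143,46]$. The moves
$$14,13,14,13,12,13,14,12,13,12,13,14,12,14,13,45$$
take $(0,0,143,46,46)$ to $(47,47,47,47,47)$.
3. *Type II, $D=4$.* We have $\mathsf Y[-3,4]\propto[2,-1]$, which is the previous case.
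4. *Type I, $D=-6$.* We have $\mathsf Y^5\mathsf X\mathsf Y^2[1,-3]\propto[189,58]$, which gives $|D'|\le4$.
5. *Type II, $D=19$.* The moves $14,13,14,12,45$ take $[-9,22]$ to $[-2,11]$, which gives $|D'|\le9$.

This completes the induction. $\square$

### C. Proof of Lemma 8

The factors with $j\ge1$ are used to make $f\cdot x$ and $f'\cdot x$ coprime outside a fixed set of primes. The leftmost factor then solves a linear equation.

*Generic choices.* Put $a_j=g_ja$ and $f_j=g_j^{-T}f$. Factor $j$ acts as $x\mapsto x+t_j(f_j\cdot x)a_j$. Define
$$\nu_j=(f\cdot a_j)f'-(f'\cdot a_j)f,$$
so that $\nu_j\cdot a_j=0$. We require that

- $f,f',f_1,\dots,f_{r-2}$ is a basis, and $f\cdot a_j\ne0$ for $j\le r-2$;
- $f_{r-1},\dots,f_{2r-2}$ is a basis, and $\nu_i\cdot a_j\ne0$ for $i\le r-2<j$.

These are successive nonempty open conditions.

Choose a finite set $\mathcal S$ of odd primes, containing those that divide $M_0$. Take it large enough that at every other odd prime all these data are integral, the first basis is a basis of the dual lattice of $E_{\mathbb Z}$, and $\lambda\cdot a$ and the $f\cdot a_j$ with $j\le r-2$ are units. Call those other odd primes *ordinary*. Let $M$ be a sufficiently high power of $\prod_{p\in\mathcal S}p$.

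*Sizes.* We use at most $r-1$ nonzero parameters $t_j$. Suppose the current vector lies in $2^{-H}E_{\mathbb Z}$ and has norm $O(2^H)$, where initially $H=h$. We shall take
$$t_j=Mm\,2^{-6H}\qquad\text{with an integer }1\le m=O(2^{2H}).$$
For large $h$, this is a $(\frac12,h_*)$-small element of $M_0\mathbb D$. It changes the vector by $O(2^{-3H})$, so every nonzero $\nu_i\cdot x$ stays nonzero. The new vector lies in $2^{-8H}E_{\mathbb Z}$, and we replace $H$ by $8H$. Thus $H\le8^{r-1}h$ throughout.

*Coprimality.* First choose $j\ge r-1$ with $f_j\cdot x\ne0$, and use factor $j$ with $m=1$. Set the other parameters with index at least $r-1$ to zero. Now $\nu_i\cdot x\ne0$ for all $i\le r-2$. Since the factor is unipotent, $x$ remains nonzero modulo every ordinary prime.

Let $\mathcal F_j(x)$ be the list of products of $x$ with $f,f',f_1,\dots,f_j$. For $j=r-2,\dots,1$, assume that $\mathcal F_j(x)$ is nonzero modulo every ordinary prime. Use factor $j$, taking for $m$ the product of the ordinary primes $p$ with
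$$p\mid\nu_j\cdot x\qquad\text{and}\qquad\mathcal F_{j-1}(x)\not\equiv0\pmod p .$$
Afterwards $\mathcal F_{j-1}$ is nonzero modulo every ordinary prime $p$. There are three cases.

- If $p\nmid\nu_j\cdot x$, this number is unchanged, so $f\cdot x$ and $f'\cdot x$ cannot both vanish modulo $p$.
- If $p\mid m$, the list is unchanged modulo $p$.
- Otherwise the old list was zero modulo $p$, so $f_j\cdot x\not\equiv0$. The new value of $f\cdot x$ is congruent to $t_j(f_j\cdot x)(f\cdot a_j)\not\equiv0$.

Let $\tilde x$ be the final vector. No ordinary prime divides both $f\cdot\tilde x$ and $f'\cdot\tilde x$.

*The linear equation.* With $t=M_0\theta$ and $t'=M_0\theta'$, it remains to solve
$$\alpha\theta+\alpha'\theta'=\beta,\qquad(\alpha,\alpha')=M_0(\lambda\cdot a)\,(f\cdot\tilde x,\ f'\cdot\tilde x),\qquad\beta=-\lambda\cdot\tilde x .$$
There is no obstruction at an ordinary prime.

Let $p\in\mathcal S$. The original vector is congruent modulo $M$ to some $z\in Z\cap E_{\mathbb Z}$ that is nonzero modulo $p$. Since $(f,f')$ is injective on $Z$, the smaller of the $p$-adic valuations of $f\cdot z$ and $f'\cdot z$ is bounded independently of $z$ and $M$. Also $\lambda\cdot z=0$, and every $t_j$ is divisible by $M$. So if the power defining $M$ is high enough, the valuation of $\beta$ is at least the smaller of those of $\alpha,\alpha'$. The equation is therefore solvable in $\mathbb D$.

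Clear denominators, so that $\alpha,\alpha',\beta$ are integers of size $O(2^{2H})$. Then there is a solution with denominator $O(2^{2H})$. Assume $|\alpha'|\ge|\alpha|$, the other case being symmetric. Adding an integer multiple of $2^{-4H}(\alpha',-\alpha)$, we can make $|\theta|\le2^{-h}$. By (6) and the injectivity of $(f,f')$ on $Z$, we have $|\beta/\alpha'|=O(2^{-\gamma h})$.

Hence $t,t'$ lie in $2^{-4H}\mathbb Z$ and have size $O(2^{-\gamma h})$. Since $4H\le8^rh/2$, they are $(\gamma/8^r,h_*)$-small for large $h$. $\square$
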